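\documentclass[oneside]{article}
\usepackage{amssymb,amsmath,amsthm,algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{\Large\bf Robust Sparse Signal Recovery under RIP$_1$: The Exact Outlier Threshold for Polynomial-Time Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
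\maketitle

\textbf{Abstract.} Guarantees for least absolute deviations (LAD) methods are often stated under the restricted $1$-isometry property (RIP$_1$). We determine the fraction of adversarial outliers that can be corrected in polynomial time under this property. It is $p_0=2(1-\Phi(\sqrt{2\ln2}))\approx0.239$. Below $p_0$, for every matrix with balanced rows and a small enough RIP$_1$ constant, a graded hard thresholding pursuit recovers every $s$-sparse signal exactly in $s$ outer iterations, without knowing $s$. Above $p_0$, no polynomial-time algorithm succeeds for all such matrices, however small the constant, unless the randomized Gap Exponential Time Hypothesis fails. The signal nevertheless remains uniquely determined up to the fraction $1/2$. The lower bound holds for flat signals, without dense noise, and with $O(s\log(n/s))$ measurements. Its main step is a worst-case hardness theorem for finding the only sparse direction in a subspace.

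\section{Introduction}

\subsection{Problem Setup}

Let $A\in\R^{m\times n}$ be known. We wish to recover $x_0$ from
\begin{equation}\label{model}
b=Ax_0+\eta,\qquad \|x_0\|_0\le s,\qquad \|\eta\|_0\le pm .
\end{equation}
The positions and values of the outliers $\eta$ are arbitrary and may depend on $A$ and $x_0$. A standard approach is the sparsity-constrained LAD model
\begin{equation}\label{lad}
\min_x\|b-Ax\|_1\quad\text{s.t.}\quad\|x\|_0\le s,
\end{equation}
and a standard hypothesis is RIP$_1$, which asks that $\sqrt{\pi/2}\,\|Ax\|_1\approx\|x\|_2$ for sparse $x$. We ask for the largest $p$ at which this hypothesis permits recovery in polynomial time, by any method.

\subsection{Related Work}

We first review algorithms. For Gaussian matrices, Dwork, McSherry and Talwar \cite{DMT} showed that LAD corrects every outlier fraction below
\[
p_0:=2\bigl(1-\Phi(\sqrt{2\ln2})\bigr)\approx0.239
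\]
and no larger one. Karmalkar and Price \cite{KP} extended this to sparse signals and asked whether some polynomial-time algorithm tolerates every fraction below $1/2$. Xu, Li and Zheng \cite{XLZ} combined the graded pursuit of \cite{BFH} with a quantile-truncated step size to solve \eqref{lad} without knowing $s$. They state exact recovery in $s$ iterations for flat signals. Their analysis is organized around RIP$_1$ \cite{CS}, but it also uses the Gaussian law of the entries. RIP$_1$ itself holds for other matrices as well \cite{DJR}.

Next we turn to lower bounds. Computational barriers for robust regression are known under average-case conjectures \cite{BB} and for statistical query algorithms \cite{DGKPX}. For subspace recovery, Hardt and Moitra \cite{HM} found a sharp outlier threshold under the Small Set Expansion Hypothesis. That hypothesis also gives hardness of certifying RIP \cite{NW} and of approximating sparse PCA within any constant \cite{CPR}. Hardness of related norm problems is shown in \cite{BBHKSZ,Bh}. To our knowledge, no worst-case lower bound was known for \eqref{model} under RIP$_1$. The difficulty is that RIP$_1$ must hold on the instances that \emph{have} a solution. This forces the solution to be unique in a strong sense.

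\subsection{Motivation and Contributions}

The results above leave open whether $p_0$ is special to Gaussian matrices, and whether it is special to LAD. Within the class of RIP$_1$ matrices we show that it is neither.
\begin{itemize}
\item[(a)] \textbf{Hardness Above $p_0$.} Under Gap-ETH, no polynomial-time algorithm corrects a fraction $p>p_0$ for all balanced RIP$_1$ matrices (Theorem \ref{hard}). This is our main result.
\item[(b)] \textbf{Exact Recovery Below $p_0$.} For the same class, a graded pursuit recovers all $s$-sparse signals in $s$ outer iterations (Theorem \ref{easy}).
\item[(c)] \textbf{Key Tool.} Under Gap-ETH, it is hard to find a flat sparse vector in a subspace, even when every vector of the subspace orthogonal to it is spread out (Theorem \ref{planted}).
\end{itemize}
Table \ref{tab} compares these results with earlier ones.

\begin{table}[ht]\centering\small
\caption{Guarantees under adversarial outliers.}\label{tab}
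\begin{tabular}{|l|l|l|l|}\hline
Work&Matrices&Exact recovery&For $p>p_0$\\\hline
\cite{DMT,KP}&Gaussian&$p<p_0$, linear programming&LAD fails\\
\cite{XLZ}&Gaussian&stated for flat signals&no result\\
This paper&balanced RIP$_1$&$p<p_0$, all signals, $s$ iterations&hard under Gap-ETH\\\hline
\end{tabular}
\end{table}

\subsection{Organization and Notations}

Section 2 gives the algorithm, Section 3 the theorems, and Section 4 the key propositions. Section 5 concludes. Appendices A and B contain the proofs below and above the threshold.

We write $[[n]]=\{1,\dots,n\}$, $a_i^\top$ for the rows of $A$, and $A_T$ for the rows indexed by $T$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. The operator $\cH_k$ keeps the $k$ entries of largest magnitude, and $x_k^*$ is the $k$-th largest magnitude in $x_0$. An unmarked norm is Euclidean. The variable $G$ is standard normal, with distribution function $\Phi$. Logarithms are natural.

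\section{Solving Algorithm}

Let $Q(z)$ be the sum of the $\lceil m/2\rceil$ smallest magnitudes in $z\in\R^m$. Algorithm \ref{alg} takes its truncated step size and growing support from \cite{XLZ}, and differs in two ways. The inner loop keeps $K_1k$ entries, an enlargement in the spirit of \cite{JTK}. The pursuit step is solved exactly, as a linear program.

\begin{algorithm}[ht]
\caption{Graded LAD pursuit}\label{alg}
\begin{algorithmic}[1]
\Require $A$, $b$, and constants $\mu,K_1,L$
\State $k\gets0$, $x^0\gets0$
\While{$Q(b-Ax^k)>0$ and $K_1(k+1)\le n$}
\State $u\gets x^k$, $k\gets k+1$
\State Repeat $L$ times: $u\gets\cH_{K_1k}\bigl(u+\mu\,Q(b-Au)\,A^\top\sign(b-Au)\bigr)$
\State $S^k\gets$ indices of the $k$ largest magnitudes in $u$
\State $x^k\gets$ a minimizer of $\|b-Ax\|_1$ over $\supp x\subseteq S^k$
\EndWhile
\State \Return $x^k$
\end{algorithmic}
\end{algorithm}

\section{Our Theoretical Results}

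\subsection{Foundational Assumptions}

Let $\delta_r$ be the least $\delta$ such that $\bigl|\sqrt{\pi/2}\,\|Ax\|_1-\|x\|\bigr|\le\delta\|x\|$ for all $r$-sparse $x$. Appending zero rows does not change $\delta_r$, so a fraction of the rows is meaningful only if the rows have comparable size. We measure their imbalance by
\[
\beta=\sum_{i=1}^m\Bigl|\frac{\|a_i\|_1}{\sum_{l}\|a_l\|_1}-\frac1m\Bigr| .
\]

\begin{definition}
The pair $(A,s)$ is \emph{$(K,\delta)$-admissible} if $Ks\le n$, $\delta_{Ks}\le\delta$ and $\beta\le\delta$. In the problem $\mathrm{Rec}(p,K,\delta)$ we are given $s$ and rational $A,b$, with the promise that $(A,s)$ is admissible and \eqref{model} holds. We must output an $s$-sparse $x$ with $\|b-Ax\|_0\le pm$.
\end{definition}

For large $n$, Gaussian matrices with $\mathcal N(0,m^{-2})$ entries and $m\ge C_{K,\delta}\,s\log(n/s)$ are admissible with high probability.

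Our lower bounds assume the randomized Gap Exponential Time Hypothesis \cite{Dinur,MR}. We state it with bounded occurrences, which follows from the usual form by the degree reduction of \cite{PY}.

\medskip\noindent\textbf{Gap-ETH.} \emph{There are $c_0>0$ and $\Delta$ with the following property. Among 3-CNF formulas with $N$ variables, each in at most $\Delta$ clauses, no bounded-error randomized algorithm running in time $O(2^{c_0N})$ distinguishes satisfiable formulas from those in which every assignment violates at least $c_0N$ clauses.}

\subsection{Exact Recovery Below the Threshold}

\begin{theorem}\label{easy}
\begin{itemize}
\item[(i)] For every $p<p_0$ there are constants $K,\delta,\mu,K_1,L,C_*$ such that, whenever $(A,s)$ is $(K,\delta)$-admissible and \eqref{model} holds, Algorithm \ref{alg} satisfies
\[
\|x^k-x_0\|\le C_*\|x_0-\cH_k(x_0)\|\qquad(0\le k\le\|x_0\|_0).
\]
It stops at $k=\|x_0\|_0$ with $x^k=x_0$, and it runs in polynomial time on rational data.
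\item[(ii)] For every $p<1/2$ there are $K,\delta$ such that, for $(K,\delta)$-admissible $(A,s)$, the vector $x_0$ in \eqref{model} is uniquely determined by $b$.
\end{itemize}
\end{theorem}

\subsection{Hardness Above the Threshold}

\begin{theorem}\label{hard}
Assume Gap-ETH. Let $p_0<p<1/2$, $K\ge2$ and $\delta>0$. No randomized polynomial-time algorithm solves $\mathrm{Rec}(p,K,\delta)$ with probability $2/3$. This remains true on instances with $x_0\in\{0,s^{-1/2}\}^n$ and $m\le C_{p,K,\delta}\,s\log(n/s)$.
\end{theorem}

Theorem \ref{hard} rests on a result about subspaces.

\begin{definition}
A \emph{$(K,\varepsilon)$-planted instance} consists of a rational orthogonal projector $P$ onto a subspace $V\subseteq\R^n$ and a partition of $[[n]]$ into $s$ blocks, where $s\le n^{2/3}$ is a perfect square. It is promised that $V$ contains a vector $x_0$ with exactly one nonzero entry in each block, equal to $s^{-1/2}$, and that
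\begin{equation}\label{spread}
\|v_S\|\le\varepsilon\|v\|\qquad\text{for all }v\in V\text{ with }v\perp x_0\text{ and all }|S|\le Ks .
\end{equation}
\end{definition}

\begin{theorem}\label{planted}
Assume Gap-ETH. For any $K\ge2$ and $\varepsilon\in(0,1)$, no randomized polynomial-time algorithm finds $x_0$ with probability $1/2$ in every $(K,\varepsilon)$-planted instance.
\end{theorem}

Part of the same construction shows that sparse PCA has no constant-factor approximation.

\begin{corollary}\label{pca}
Assume Gap-ETH. For any $K\ge1$ and $\varepsilon\in(0,1)$, no polynomial-time algorithm, given $s$ and an orthogonal projector $P$, distinguishes the case that $x^\top Px=1$ for some $s$-sparse unit $x$ from the case that $x^\top Px\le\varepsilon$ for all $Ks$-sparse unit $x$.
\end{corollary}

\begin{remark}
The proof of Theorem \ref{hard} works for any larger polynomial number of rows. The theorem is a worst-case statement, so it does not decide the question of \cite{KP} for Gaussian matrices. It shows that any guarantee beyond $p_0$ must use a property of $A$ that does not follow from admissibility.
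\end{remark}

\section{The Roadmap and Keystone of Our Proofs}

\subsection{The Roadmap and Keystone of the Proof of Theorem \ref{easy}}

The proof has three steps.
\begin{itemize}
\item[(a)] Show that admissibility forces the magnitudes in $Ax$ to have a Gaussian profile.
\item[(b)] Deduce that the inner loop contracts towards $\cH_k(x_0)$.
\item[(c)] Induct on $k$.
\end{itemize}
Put $\psi(\tau)=\exp(-\frac12\Phi^{-1}(1-\tau/2)^2)$. This is the share of $\E|G|$ carried by the largest $\tau$-fraction of the values of $|G|$. It increases from $\psi(0)=0$ to $\psi(1)=1$, and $\psi(p_0)=1/2$.

\begin{proposition}[Gaussian Profile]\label{profile}
For every $\epsilon>0$ there is $\delta>0$ such that, if $1/\delta\le r\le n/2$, $\delta_{2r}\le\delta$ and $\beta\le\delta$, then
\[
\Bigl|\sqrt{\pi/2}\max_{|T|\le\tau m}\|A_Tx\|_1-\psi(\tau)\Bigr|\le\epsilon
\]
for all $r$-sparse unit vectors $x$ and all $\tau\in[0,1]$.
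\end{proposition}

That $L_1$ norms determine distributions is the Plotkin--Rudin equimeasurability principle; see \cite{FLMT} for an approximate form in fixed dimension. We prove the dimension-free statement above directly.

Fix $p<p_0$ and a rational $0<\gamma\le\frac12-\psi(p)$. Note that $\sqrt{2/\pi}\,(1-\psi(3/4))>0.039$. For small $\epsilon$ and $\delta$, Proposition \ref{profile} therefore gives
\begin{equation}\label{three}
\|Ah\|_1\le\|h\|,\qquad\|A_{T^c}h\|_1-\|A_Th\|_1\ge\gamma\|h\|,\qquad\|A_Wh\|_1\ge\|h\|/30
\end{equation}
for all $r$-sparse $h$, all $|T|\le pm$ and all $|W|\ge m/4$. Set $\mu=\gamma/4$ and $C_0=60/\gamma$. Choose an integer $K_1$ with
\[
\rho:=\bigl(1+(K_1-1)^{-1/2}\bigr)\sqrt{1-\gamma^2/480}<1 .
\]

\begin{proposition}[Inner Contraction]\label{inner}
Assume \eqref{three} with $r\ge(2K_1+1)k$. Let $b=Av+\eta+e$, where $v$ is $k$-sparse, $\|\eta\|_0\le pm$ and $\|e\|_1\le\nu$. For every $K_1k$-sparse $u$,
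\begin{gather}
\|b-Au\|_1-\|b-Av\|_1\ge\gamma\|u-v\|-2\nu,\label{sharp}\\
\|u-v\|/30-\nu\le Q(b-Au)\le\|u-v\|+\nu.\label{sand}
\end{gather}
One inner step $u\mapsto u^+$ satisfies $\|u^+-v\|\le\max\{\rho\|u-v\|,\,2C_0\nu\}$.
\end{proposition}

\begin{remark}
Inequality \eqref{sand} replaces \cite[Proposition 4.1(ii)]{XLZ}. The lower bound there applies an estimate for a fixed set of rows to a set chosen from the residuals. For the median without outliers its constant is about $0.399$, whereas the limiting value is $\sqrt{2/\pi}\,(1-\psi(1/2))\approx0.162$. We do not use the theorems of \cite{XLZ}.
\end{remark}

\subsection{The Roadmap and Keystone of the Proof of Theorem \ref{hard}}

Let $q$ be an odd prime, $\F=\F_q$, and $\chi(c)=e^{2\pi ic/q}$. On $E=\F^\ell\times\F^\ell$ define a symmetric bilinear form and a unitary Fourier transform by
\[
[(u,\alpha),(u',\alpha')]=u\cdot\alpha'+u'\cdot\alpha,\qquad \cF f(a)=q^{-\ell}\sum_{a'\in E}\chi([a,a'])f(a').
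\]
Let $\cC$ be the space of real functions $f$ on $E$ such that
\begin{itemize}
\item $\cF f=f$, and $f(ca)=f(a)$ for all $c\in\F^*$;
\item $f(a)=0$ if $[a,a]\ne0$, and $f(0,\alpha)=0$ if $\alpha\ne0$.
\end{itemize}
For a skew-symmetric $X\in\F^{\ell\times\ell}$, the subspace $\Lambda_X=\{(u,Xu)\}$ is its own orthogonal complement. Hence $\one_{\Lambda_X}\in\cC$.

We work in $\cC^{\otimes t}$, a space of functions of $\omega=(\omega_1,\dots,\omega_t)\in E^t$. We call the $t$ factors \emph{sites} and put $D=q^{\ell t}$. The reduction has four steps.
\begin{itemize}
\item[(a$'$)] Store $\binom\ell2$ Boolean variables in the matrix $X_j$ of each site. An assignment to $N$ variables becomes a flat $D$-sparse vector in dimension $q^{O(N/\ell)}$.
\item[(b$'$)] Impose the clauses as linear constraints. Show that a vector obeying them can concentrate on about $D$ coordinates only if some assignment nearly satisfies the formula.
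\item[(c$'$)] Remove all sparse directions but one. Isolating a solution is not enough, because changing a single $X_j$ gives another sparse vector that barely violates the constraints. We add an index that records every $X_jw$ for a common $w$, and take the Fourier transform in this index.
\item[(d$'$)] Turn the subspace into measurements. This needs a corruption $\mathsf y$ of a nearly Gaussian variable $\mathsf z$ with $\E[\mathsf z\mid\mathsf y]=0$, which exists for every $p>p_0$.
\end{itemize}

For (b$'$), a \emph{test} is a set $J$ of at most $d$ sites together with a set of forbidden patterns in $E^J$. A function \emph{obeys} the test if it vanishes whenever $\omega_J$ is forbidden. A tuple $(X_1,\dots,X_t)$ of skew-symmetric matrices \emph{passes} the test if $\prod_{j\in J}\Lambda_{X_j}$ contains no forbidden pattern. A family of tests is \emph{$M$-unsatisfiable} if, for every tuple and every set of at most $M$ sites, the tuple fails some test disjoint from that set.

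\begin{proposition}[Unsatisfiable Tests Force Spreading]\label{key}
There are $c,C>0$, depending only on $q,\ell,d$, with the following property. If $M\ge1$ is an integer and $F\in\cC^{\otimes t}$ obeys an $M$-unsatisfiable family, then
\[
\|F_S\|^2\le\Bigl(\frac{Ct}{M^2}+e^{-cM}\frac{|S|}{D}\Bigr)\|F\|^2\qquad\text{for all }S\subseteq E^t .
\]
\end{proposition}

Several ingredients have precedents. Conditioning on sites until the rest decouple is the method of \cite{BH}. Lemma \ref{isol} is a variant of the isolation lemmas of \cite{VV,CIKP}. Indicators of subspaces appear as sparse kernel vectors of partial Fourier matrices in \cite{BLLMR}. A vanishing conditional mean is a known obstacle for single-index models \cite{DPLB}.

\section{Conclusions}

For balanced RIP$_1$ matrices, sparse recovery takes polynomial time when $p<p_0$. When $p_0<p<1/2$ it is well posed but, under Gap-ETH, intractable. In this class LAD therefore attains the best outlier threshold of any efficient method. We do not know whether Gap-ETH can be replaced by ETH or by $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

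\appendix
\section*{Appendices}
\section{Proof for Outlier Fractions Below the Threshold}

\subsection{Proof of Proposition \ref{profile}}

It suffices to take an arbitrary sequence of instances with $\delta\to0$ and show that the error tends to zero. All limits are along this sequence. In particular $r,n\to\infty$.

\emph{Step 1: Gaussian marginals under auxiliary weights.} Let $B$ be a matrix with $n$ rows, at most $2r$ of them nonzero. Apply RIP$_1$ to $Bg'$ with $g'$ standard Gaussian, and take expectations. Since $B$ and $B^\top$ have the same nonzero singular values,
\begin{equation}\label{avg}
\Bigl|\sum_i\|B^\top a_i\|-\E\|B^\top g\|\Bigr|\le\delta\,\E\|B^\top g\|,\qquad g\sim\mathcal N(0,I_n).
\end{equation}
Let $U=r^{-1/2}[e_1,\dots,e_r]$ and $\sigma_i=\|U^\top a_i\|$. Then $\|U^\top g\|\to1$ in $L_1$, so $\sum_i\sigma_i\to1$. Draw a row index $I$ with probability proportional to $\sigma_I$.

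Let $B$ have $k\in\{1,2\}$ orthonormal columns and at most $r$ nonzero rows. Put $R=\|B^\top a_I\|/\sigma_I$, and let $R_k$ be the norm of a standard Gaussian vector in $\R^k$. Let $\vartheta(v)=1+v-\sqrt{1+v^2}$. Applying \eqref{avg} to $U$, $uB$ and $[U,uB]$ gives
\[
\E\vartheta(uR)\to\E\vartheta(uR_k)\qquad\text{for every }u>0 .
\]
Here rows with $\sigma_i=0$ cancel among the three sums.

The means of $R$ are bounded, so its laws are tight. Any subsequential limit $R'$ satisfies $\E\vartheta(uR')=\E\vartheta(uR_k)$ for all $u$. Now $\vartheta$ is the distribution function of a positive random variable $\Xi$, which we take independent of the others. Letting $u\to\infty$ shows that $R'>0$ almost surely. Thus $\Xi/R'$ and $\Xi/R_k$ have the same law. Integration by parts gives, for real $\xi$,
\[
\E\,\Xi^{i\xi}=\frac1{1+i\xi}\int_0^\infty\frac{v^{1+i\xi}\,dv}{(1+v^2)^{3/2}}=\frac{\Gamma(1+\frac{i\xi}2)\,\Gamma(\frac{1-i\xi}2)}{\sqrt\pi\,(1+i\xi)}\ne0 .
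\]
So $\log R'$ and $\log R_k$ have the same characteristic function. Hence $R\to R_k$ in law, for every choice of $B$ along the sequence.

\emph{Step 2: the weights are nearly uniform.} Put $Y_j=a_{Ij}/\sigma_I$ and $\phi(v)=\E e^{-v^2G^2}$. By Step 1, for each $v$ and uniformly in $j\ne j'$,
\[
\E e^{-v^2Y_j^2}\to\phi(v),\qquad\E e^{-v^2(Y_j^2+Y_{j'}^2)}\to\phi(v)^2 .
\]
Therefore $\frac1n\sum_je^{-v^2Y_j^2}\to\phi(v)$ in $L_2$. Now use $|y|=\pi^{-1/2}\int_0^\infty(1-e^{-v^2y^2})v^{-2}dv$. Restricting the integral to $v\ge v_0$, applying dominated convergence, and letting $v_0\to0$, we get
\[
\E\Bigl(\sqrt{2/\pi}-\frac1n\sum_j|Y_j|\Bigr)_+\to0 .
\]
With $l_i=\sqrt{\pi/2}\,\|a_i\|_1/n$, this says $\sum_i(\sigma_i-l_i)_+\to0$. RIP$_1$ on the coordinate vectors gives $\sum_il_i\to1$. Hence $\sum_i|\sigma_i-l_i|\to0$. As $\beta\to0$, we obtain $\sum_i|\sigma_i-1/m|\to0$.

\emph{Step 3: conclusion.} By Step 2, $I$ is asymptotically uniform in total variation and $m\sigma_I\to1$ in probability. Step 1 with $B=x$ shows that the empirical law of $m|a_i^\top x|$ tends to the law of $|G|$. In particular $m\to\infty$. The means converge too, by RIP$_1$. So the quantile functions converge in $L_1(0,1)$. Integrating them over the top fraction $\lfloor\tau m\rfloor/m$ proves the claim, uniformly in $\tau$. \qed

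\subsection{Proof of Proposition \ref{inner}}

Put $h=v-u$ and $T=\supp\eta$. By the triangle inequality, the left side of \eqref{sharp} is at least $\|A_{T^c}h\|_1-\|A_Th\|_1-2\nu$. Since $p<1/4$, at least $\lceil m/2\rceil$ rows lie outside $T$, and any $\lceil m/2\rceil$ rows include at least $m/4$ outside $T$. So \eqref{three} gives \eqref{sharp} and \eqref{sand}.

Let $g=A^\top\sign(b-Au)$, $\lambda=\mu Q(b-Au)$ and $z=u+\lambda g$. Let $\Omega$ be the $K_1k$ indices kept in $u^+$, let $S=\supp v$, and let $J=\Omega\cup S\cup\supp u$. Then $\|g_J\|^2\le\|Ag_J\|_1\le\|g_J\|$, so $\|g_J\|\le1$. Convexity of the loss and \eqref{sharp} give $\langle g,h\rangle\ge\gamma\|h\|-2\nu$.

Suppose $\|h\|\ge C_0\nu$. Then $\langle g,h\rangle\ge\gamma\|h\|/2$ and $\gamma\|h\|/240\le\lambda\le\gamma\|h\|/2$. Hence
\[
\|(z-v)_J\|^2\le\|h\|^2-\lambda\gamma\|h\|+\lambda^2\le(1-\gamma^2/480)\|h\|^2 .
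\]
If instead $\|h\|<C_0\nu$, then $\|(z-v)_J\|\le\|h\|+\lambda\le\frac54C_0\nu$.

Finally, $u^+-v=(z-v)_{\Omega\cup S}-z_{S\setminus\Omega}$. Since $\Omega$ holds the largest entries of $z$,
\[
\|z_{S\setminus\Omega}\|^2\le\frac{\|z_{\Omega\setminus S}\|^2}{K_1-1}\le\frac{\|(z-v)_J\|^2}{K_1-1}.
\]
The choice of $K_1$ completes the proof. \qed

\subsection{Proof of Theorem \ref{easy}}

(i) Take $\delta$ small enough for \eqref{three}, an even $K\ge2\max\{2K_1+1,1/\delta\}$, and $r=Ks/2$. Put $C_*=39C_0/\gamma$ and choose $L$ with $\rho^L(C_*+1)\le1/8$. Write $\nu_k=\|x_0-\cH_k(x_0)\|$.

The error bound holds for $k=0$. Assume it for $k-1$, and let $v=\cH_k(x_0)$. Then $\|x^{k-1}-v\|\le(C_*+1)(x_k^*+\nu_k)$. Apply Proposition \ref{inner} $L$ times, with $e=A(x_0-v)$ and $\nu=\nu_k$. The final inner iterate satisfies
\[
\|u-x_0\|\le x_k^*/8+3C_0\nu_k .
\]
Let $\nu'=\|(x_0)_{(S^k)^c}\|$. If $x_k^*>24C_0\nu_k$, then both $\|u-x_0\|$ and $x_{k+1}^*$ are below $x_k^*/4$. In this case $S^k=\supp v$ and $\nu'=\nu_k$. Otherwise $\|u-x_0\|\le6C_0\nu_k$, and
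\[
\nu'\le\|u_{(S^k)^c}\|+\|u-x_0\|\le\|u-v\|+\|u-x_0\|\le13C_0\nu_k .
\]
The loss of $x^k$ is at most that of $(x_0)_{S^k}$. So \eqref{sharp}, with this vector as $v$, gives
\[
\|x^k-x_0\|\le2\nu'/\gamma+\nu'\le C_*\nu_k .
\]

By \eqref{sand} with $v=x_0$ and $\nu=0$, we have $Q(b-Ax^k)=0$ exactly when $x^k=x_0$. This first occurs at $k=\|x_0\|_0$. Each $x^k$ solves a linear program whose data are taken from $A$ and $b$, and $L$ is constant. Thus the bit lengths and the running time are polynomial.

(ii) Two solutions differ by a $2s$-sparse $h$ such that $Ah$ is supported on at most $2pm$ rows. As $\psi(2p)<1$, Proposition \ref{profile} with small $\epsilon$ forces $h=0$. \qed

\section{Proof for Outlier Fractions Above the Threshold}

\subsection{Preliminaries}

Write $H$ for Shannon entropy. Part (a) below is Hirschman's uncertainty principle \cite{Hi} with its equality case \cite{OP}. We include a proof.

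\begin{lemma}\label{site}
\begin{itemize}
\item[(a)] Every unit $f\in\cC$ has $H(f^2)\ge\ell\log q$. Equality holds only if $f^2$ is uniform on some $\Lambda_X$.
\item[(b)] If $F\in\cC^{\otimes k}$ and $\Lambda=\prod_{j\le k}\Lambda_{X_j}$, then $\operatorname{dist}(F,\R\one_\Lambda)^2\le2\|F_{\Lambda^c}\|^2$.
\item[(c)] If $F\in\cC^{\otimes t}$, then $\|F_S\|^2\le(1/q+|S|/D)\|F\|^2$ for all $S\subseteq E^t$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $f_z=f|f|^z$ on the support of $f$, and $f_z=0$ elsewhere. Consider the entire function
\[
h(z)=q^{\ell z}\sum_af_z(a)\,\cF f_z(a).
\]
On $\Re z=0$ we have $|h|\le\|f_z\|_2^2=1$, and on $\Re z=1$ we have $|h|\le\|f_z\|_1^2=1$. By the three-lines theorem, $|h|\le1$ on the strip between these lines. Since $h(0)=1$ and $h'(0)=\ell\log q-H(f^2)$, the inequality follows.

Suppose $h'(0)=0$. If $h$ were nonconstant, then $h(z)=1+cz^k+\cdots$ with $c\ne0$ and $k\ge2$, and $|h|$ would exceed $1$ at a point of the strip near $0$. Hence
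\[
1=h(1)=\sum_{a,a'}\sign\bigl(f(a)f(a')\bigr)\,\chi([a,a'])\,f(a)^2f(a')^2 .
\]
As $q$ is odd, $\chi$ never equals $-1$. So $[a,a']=0$ for all $a,a'$ in the support. The support then spans a subspace with at most $q^\ell$ points, and $H(f^2)=\ell\log q$ forces $f^2$ to be uniform on a subspace of dimension $\ell$. This subspace contains no nonzero $(0,\alpha)$, so it is the graph of a matrix. The matrix is skew-symmetric because the form vanishes on its graph.

(b) On $E^k$ use the sum of the forms, and write $\cF$ for the product transform, so that $\cF F=F$. Decompose $F=c\one_\Lambda+F_1+F_{\Lambda^c}$, where $F_1$ is supported on $\Lambda$ and has sum zero. Then $\cF F_1$ vanishes on $\Lambda$. Therefore
\[
\|F_1\|^2=\langle F_1,F\rangle=\langle\cF F_1,F\rangle\le\|F_1\|\,\|F_{\Lambda^c}\| .
\]

(c) Let $\Pi$ be the orthogonal projector onto the functions whose transform is supported on $\{[\omega,\omega]=0\}$. Then $\Pi F=F$. Also $\Pi=\frac1q\sum_{c\in\F}\cF^*T_c\cF$, where $T_c$ multiplies by $\chi(c[\omega,\omega])$. The term $c=0$ is $I/q$. For $c\ne0$, each entry of $\cF^*T_c\cF$ is $D^{-2}$ times a nondegenerate Gauss sum in $2\ell t$ variables, so it has modulus $1/D$. Hence the $S\times S$ submatrix of $\Pi$ has norm at most $1/q+|S|/D$.
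\end{proof}

\begin{lemma}[Isolation]\label{isol}
For every $\theta>0$ there are $d\ge3$ and a randomized polynomial-time map with the following properties. It sends a formula $\varphi$ as in Gap-ETH to a system $\varphi'$ of constraints on the same variables. Each constraint involves at most $d$ variables, and each variable lies in at most $\Delta+1$ constraints. If $\varphi$ is satisfiable and $N$ is large, then with probability at least $2^{-\theta N}$ both of the following hold:
\begin{itemize}
\item[(i)] $\varphi'$ has a solution $z^*$, and $z^*$ violates $o(N)$ clauses of $\varphi$;
\item[(ii)] at most $2^{\theta N}$ assignments violate at most $R:=\lceil N^{4/5}\rceil$ constraints of $\varphi'$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $U_j$ be the set of assignments violating at most $jR$ clauses. Since $1\le|U_j|\le2^N$, some $j<\lceil\log N\rceil$ has $|U_{j+1}|\le2^{o(N)}|U_j|$. There are $2^{o(N)}$ sets of at most $R\lceil\log N\rceil$ clauses. Delete one of them, chosen uniformly. With probability $2^{-o(N)}$ it has size at most $jR$ and the solution set $U$ of the remaining clauses has $|U|\ge2^{-o(N)}|U_j|$. Fix such an outcome. The set $U'$ of assignments violating at most $R$ remaining clauses lies in $U_{j+1}$. So $|U'|\le2^{o(N)}|U|$.

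Split the variables into $k=\lceil N/d\rceil$ groups of size at most $d$. For group $i$, draw $h_i$ uniformly from $\{0,\dots,d\}$. Add a constraint that allows each value of the group independently with probability $2^{-h_i}$. This defines $\varphi'$. Put $\kappa=(2d+2)^k$ and $h=\sum_ih_i$.

Suppose that allowed values have been chosen for the groups before $i$, and that they have $e\ge1$ extensions in $U$. List the values of group $i$ by their numbers of extensions $e_1\ge e_2\ge\cdots$, padded with zeros. Since $e\le\sum_{l=0}^d2^le_{2^l}$, some $l$ has $e_{2^l}\ge e/(2^l(d+1))$. With probability at least $1/(2d+2)$, we have $h_i=l$ and one of the first $2^l$ values is allowed. We then choose that value. After the last group exactly one extension is left. So, with probability at least $1/\kappa$, the system $\varphi'$ has a solution and $2^h\ge|U|/\kappa$.

Given the $h_i$, a fixed assignment is allowed in all but $R$ groups with probability at most $2^{-h+o(N)}$. Thus, for any $h_i$ with $2^h\ge|U|/\kappa$, the expected count in (ii) is at most $2^{o(N)}\kappa$. By Markov's inequality, with probability at least $1/(2\kappa)$ there is a solution and the count is at most $2^{o(N)}\kappa^2$. Choose $d$ so that $\kappa\le2^{\theta N/3}$ for large $N$.
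\end{proof}

For a finite abelian group $\Gamma$, let $\hat f$ denote the unitary Fourier transform of $f$.

\begin{lemma}[{\cite[Theorem 12.31]{FR}}]\label{fourier}
There is an absolute constant $C$ such that the following holds. Let $y_1,\dots,y_{m'}$ be independent uniform points of $\Gamma$, where $m'\ge Ck\log^4|\Gamma|$. With probability tending to $1$ as $|\Gamma|\to\infty$, all $k$-sparse $f$ satisfy $\sum_i|\hat f(y_i)|^2\le2m'\|f\|^2/|\Gamma|$.
\end{lemma}

\subsection{Proof of Proposition \ref{key}}

Let $\|F\|=1$ and draw $\omega$ from the distribution $F^2$. Condition on the values at any set of sites. The conditional law of the other sites is $F'^2$, where $F'$ is a normalized slice of $F$. This slice lies in a tensor power of $\cC$ and obeys all tests within the free sites. Each of its one-site marginals lies in the compact set
\[
\mathcal M=\operatorname{conv}\{f^2:f\in\cC,\ \|f\|=1\}.
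\]

Put $\eta_0=1/(5dq^{\ell d})$. Call an element of $\mathcal M$ \emph{decided} if it gives mass greater than $1-\eta_0$ to some $\Lambda_X$. By Lemma \ref{site}(a) and strict concavity, $H\ge\ell\log q$ on $\mathcal M$, with strict inequality on the compact set of undecided elements. Hence $H\ge\ell\log q+2c$ on that set, for some $c>0$.

We claim that if at most $M$ sites are fixed, then some free site has an undecided marginal. Otherwise every free site $j$ has a matrix $X_j$ as above. Since the family is $M$-unsatisfiable, some test $J$ within the free sites has a forbidden pattern $\pi$ in $\Lambda=\prod_{j\in J}\Lambda_{X_j}$. Let $f\in\cC^{\otimes J}$ be any slice of $F'$, and write $f=\lambda\one_\Lambda+f_1$ with $f_1\perp\one_\Lambda$. Since $f(\pi)=0$, we have $|\lambda|\le\|f_1\|$. By Lemma \ref{site}(b),
\[
\|f\|^2\le(q^{\ell d}+1)\|f_1\|^2\le4q^{\ell d}\|f_{\Lambda^c}\|^2 .
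\]
Summing over the slices gives $1\le4q^{\ell d}d\eta_0$, a contradiction.

Now reveal the sites one at a time, choosing an undecided site at each of the first $M$ steps. Then $-\log F(\omega)^2$ is a sum of $t$ terms, each the negative logarithm of a conditional probability. Their conditional means are the entropies of the marginals, and these add up to at least $\log D+2cM$. Their conditional variances are bounded in terms of $|E|$. Chebyshev's inequality for the centered martingale gives
\[
\PP\bigl(F(\omega)^2>e^{-cM}/D\bigr)\le Ct/M^2 .
\]
The remaining points of $S$ have total mass at most $e^{-cM}|S|/D$. \qed

\subsection{Proofs of Theorem \ref{planted} and Corollary \ref{pca}}

Suppose that an algorithm as in Theorem \ref{planted} runs in time $O(n^{c_1})$. We may take $c_1$ large enough to cover the linear algebra below. Fix, in this order, an odd prime $q\ge10K/\varepsilon^2$, an integer $\ell\ge2$ with $q^{6c_1/(\ell-1)}\le2^{c_0/2}$, and $\theta=c_0/(12q^\ell)$. Asymptotic notation refers to $N\to\infty$. Put $M=\lceil N^{3/4}\rceil$.

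Apply Lemma \ref{isol} to a satisfiable $\varphi$. For the analysis, assume that (i) and (ii) hold. The construction itself does not use $z^*$.

\medskip\emph{Step 1: the tests.} Each site has $\binom\ell2$ slots $(i,i')$ with $i<i'$. Take $t=\lceil N/\binom\ell2\rceil+(\Delta+1)d$ sites. Place the variables greedily in distinct slots so that no two variables of a constraint share a site. This is possible because each variable shares a constraint with fewer than $(\Delta+1)d$ others.

Say that $\omega_j=(e_{i'},\alpha)$ \emph{shows} the value $\alpha_i$ in slot $(i,i')$ of site $j$. Let $\cT$ consist of the following tests:
\begin{itemize}
\item at each site, forbid showing a nonzero value in an unused slot, or a value outside $\{0,1\}$ in a used slot;
\item on the sites of each constraint of $\varphi'$, forbid showing values that violate it.
\end{itemize}
A tuple passes one of these tests exactly when its entries $(X_j)_{ii'}$ meet the corresponding requirement. Let $(X_j^*)$ encode $z^*$, and put $\Lambda=\prod_j\Lambda_{X_j^*}$.

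Let $\Gamma=\F^\ell\times(\F^\ell)^t$, so that $|\Gamma|=q^\ell D$. For $y=(w,y_1,\dots,y_t)\in\Gamma$, form $\cT_y$ by adding to $\cT$, for each site $j$, the test that forbids $[\omega_j,(w,y_j)]\ne0$. A tuple passes this test exactly when $y_j=X_jw$. Define
\[
y(w)=(w,X_1^*w,\dots,X_t^*w),\qquad Z=\{y(w):w\in\F^\ell\}.
\]

Let $\mathcal B$ be the set of $y$ for which $\cT_y$ is not $M$-unsatisfiable. For $y\in\mathcal B$, some tuple passes all tests that avoid a set of at most $M$ exceptional sites. Its entries at the other sites extend to a Boolean assignment violating $O(M)\le R$ constraints. The point $y$ is determined by this assignment, the exceptional set, $w$, and the $y_j$ at the exceptional sites. By (ii),
\begin{equation}\label{bad}
|\mathcal B|\le2^{\theta N+o(N)} .
\end{equation}

\emph{Step 2: a random subset of $\Gamma$.} Put each point of $\Gamma$ in $Y_0$ independently with probability $\varrho=2^{-\lceil2\theta N\rceil}$, and let $Y=\F^*Y_0$. Condition on the event $Z\subseteq Y_0$, which has probability $\varrho^{q^\ell}$. Then, with probability $1-o(1)$,
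\begin{gather}
(Y\setminus Z)\cap\mathcal B=\emptyset,\label{avoid}\\
\|\hat f_S\|^2\le\|f\|^2/q\quad\text{whenever }\supp f\subseteq Y\setminus Z\text{ and }|S|\le|\Gamma|/N^5.\label{unc}
\end{gather}
Indeed, $Y\setminus Z=\F^*(Y_0\setminus Z)$, so \eqref{avoid} fails with probability at most $q\varrho|\mathcal B|=o(1)$.

For \eqref{unc}, generate $Y_0\setminus Z$ by drawing a Poisson number of uniform points of $\Gamma$, with mean $-|\Gamma|\log(1-\varrho)$, and discarding those in $Z$. With probability $1-o(1)$, these points are among the first $m'=\lfloor|\Gamma|/(2q^2)\rfloor$ of an i.i.d.\ uniform sequence. Since $\log|\Gamma|=O(N)$, Lemma \ref{fourier} gives $\|\hat h_{Y_0\setminus Z}\|^2\le\|h\|^2/q^2$ for all $|\Gamma|/N^5$-sparse $h$. Dilation preserves sparsity, so summing over $\F^*$ gives $\|\hat h_{Y\setminus Z}\|^2\le\|h\|^2/q$. Taking adjoints yields \eqref{unc}.

\medskip\emph{Step 3: the subspace.} Consider the real functions $F$ on $E^t\times\Gamma$ such that
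\begin{itemize}
\item for each $y$, the function $F(\cdot,y)$ lies in $\cC^{\otimes t}$ and obeys $\cT_y$;
\item $F(\cdot,y)=0$ for $y\notin Y$, and $F(\cdot,cy)=F(\cdot,y)$ for $c\in\F^*$.
\end{itemize}
Let $V$ consist of their transforms in the second argument,
\[
v(\omega,\xi)=|\Gamma|^{-1/2}\sum_y\chi(\xi\cdot y)F(\omega,y).
\]
The average of $\chi(ca)$ over $c\in\F^*$ is $1$ or $-1/(q-1)$. By dilation invariance, $\cC$ and $V$ are therefore real subspaces with rational bases. The projector onto $V$ can be computed in time polynomial in
\[
n=q^\ell D^3=O\bigl(q^{6N/(\ell-1)}\bigr).
\]

The function $F_0=\one_{\Lambda\times Z}$ meets the conditions above. Hence $x_0=D^{-1}\one_{\Lambda\times Z^\perp}$ lies in $V$, and it has $s=D^2$ nonzero entries. Write $\omega_j=(u_j,\alpha_j)$ and $\xi=(\xi_0,\xi_1,\dots,\xi_t)$. Group the coordinates into $s$ blocks according to $(u_j,\xi_j)_{1\le j\le t}$. Each block contains exactly one support point of $x_0$, given by $\alpha_j=X_j^*u_j$ and $\xi_0=-\sum_{j\ge1}X_j^{*\top}\xi_j$.

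\medskip\emph{Step 4: proof of \eqref{spread}.} Let $v\in V$ be a unit vector orthogonal to $x_0$, so that $F\perp F_0$. Let $|S|\le KD^2$. Write $v=v'+v''$, where $v'$ collects the terms with $y\notin Z$ and $v''$ those with $y\in Z$.

We first bound $v'$. Let $\Omega$ be the set of $\omega$ for which more than $|\Gamma|/N^5$ points $(\omega,\xi)$ lie in $S$. Then $|\Omega|\le KN^5D$. By \eqref{avoid}, Proposition \ref{key} applies to $F(\cdot,y)$ for every $y\in Y\setminus Z$. By Parseval's identity, the squared norm of $v'$ on $\Omega\times\Gamma$ is thus at most
\[
Ct/M^2+KN^5e^{-cM}=o(1).
\]
For $\omega\notin\Omega$ we use \eqref{unc}. Altogether $\|v'_S\|^2\le2/q$ for large $N$.

To bound $v''$, define for $\lambda\in\F^\ell$
\[
F^\lambda=q^{-\ell/2}\sum_w\chi(\lambda\cdot w)\,F(\cdot,y(w))\in\cC^{\otimes t}.
\]
We have $\sum_\lambda\|F^\lambda\|^2\le1$ and $F^{c\lambda}=F^\lambda$ for $c\in\F^*$. So $\|F^\lambda\|^2\le1/(q-1)\le2/q$ for $\lambda\ne0$.

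The same bound $2/q$ holds for $\lambda=0$. If $\omega\notin\Lambda$, then for some $j$ the linear form $w\mapsto[\omega_j,(w,X_j^*w)]$ is nonzero. The added tests then force $F(\omega,y(w))=0$ for all but $q^{\ell-1}$ values of $w$. By Cauchy--Schwarz, $\|F^0_{\Lambda^c}\|^2\le1/q$. Moreover $F\perp F_0$ means $F^0\perp\one_\Lambda$. Lemma \ref{site}(b) now gives $\|F^0\|^2\le2/q$.

Define $\lambda(\xi)$ by $\lambda(\xi)\cdot w=\xi\cdot y(w)$. This map is $D$-to-one, and $v''(\cdot,\xi)=D^{-1/2}F^{\lambda(\xi)}$. With $S_\xi=\{\omega:(\omega,\xi)\in S\}$, Lemma \ref{site}(c) gives
\[
\|v''_S\|^2\le\sum_\xi\frac{\|F^{\lambda(\xi)}\|^2}{D}\Bigl(\frac1q+\frac{|S_\xi|}D\Bigr)\le\frac1q+\frac2q\cdot\frac{|S|}{D^2}\le\frac{1+2K}q .
\]
Hence $\|v_S\|^2\le2(3+2K)/q\le\varepsilon^2$, and the instance is $(K,\varepsilon)$-planted.

\medskip\emph{Step 5: running time.} The vector $x_0$ determines $\Lambda$, and hence $z^*$. One trial builds the instance and runs the assumed algorithm up to its time bound. It costs $O(2^{c_0N/2})$. If $\varphi$ is satisfiable, the trial returns $z^*$ with probability
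\[
\Omega\bigl(2^{-\theta N}\varrho^{q^\ell}\bigr)=\Omega\bigl(2^{-c_0N/4}\bigr).
\]
Run $O(2^{c_0N/4})$ trials, and accept if some returned assignment violates fewer than $c_0N$ clauses of $\varphi$. This contradicts Gap-ETH and proves Theorem \ref{planted}.

For Corollary \ref{pca}, build $\cT$ from $\varphi$ itself. Let $V$ be the space of $F\in\cC^{\otimes t}$ that obey $\cT$, and let $s=D$. If $\varphi$ is satisfiable, then $V$ contains the $s$-sparse vector $\one_\Lambda$. If every assignment violates at least $c_0N$ clauses, then $\cT$ is $M$-unsatisfiable. Proposition \ref{key} then gives $x^\top Px=o(1)$ for all $Ks$-sparse unit $x$. Choosing $\ell$ as above contradicts Gap-ETH. \qed

\subsection{Proof of Theorem \ref{hard}}

Increasing $K$ and decreasing $\delta$ only shrinks the set of instances. So, by Theorem \ref{easy}(ii), we may assume that solutions are unique. We turn a $(K,\varepsilon)$-planted instance, for a small $\varepsilon=\varepsilon(\delta)$, into an instance of $\mathrm{Rec}(p,K,\delta)$ with the same $x_0$. We may assume that $s$ is large, since exhaustive search handles bounded $s$.

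\medskip\emph{Step 1: a corruption with conditional mean zero.} Since $p>p_0$, there is $0<\zeta<\sqrt{2\ln2}$ with $\PP(|G|>\zeta)<p$. The event $|G|>\zeta$ carries the share $e^{-\zeta^2/2}>1/2$ of $\E|G|$. By discretizing $G$, we obtain a symmetric variable $\mathsf z$ with finitely many rational values and rational probabilities such that
\[
\E(\mathsf z-G)^2\le\varepsilon^2,\qquad\PP(|\mathsf z|>\zeta)<p,\qquad\E[\mathsf z\one_{0<\mathsf z\le\zeta}]<\E[\mathsf z\one_{\mathsf z>\zeta}]=:m_+ .
\]
If $|\mathsf z|\le\zeta$, set $\mathsf y=\mathsf z$. Otherwise, for each atom $y$ with $0<|y|\le\zeta$ and sign opposite to $\mathsf z$, set $\mathsf y=y$ with probability $|y|\,\PP(\mathsf z=y)/m_+$. With the remaining probability set $\mathsf y=0$. Then $\E[\mathsf z\one_{\mathsf y=y}]=0$ for $y\ne0$ by construction, and for $y=0$ by symmetry. Thus
\begin{equation}\label{mart}
\E[\mathsf z\mid\mathsf y]=0,\qquad\PP(\mathsf y\ne\mathsf z)<p .
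\end{equation}

\emph{Step 2: the measurements.} Draw $\mathsf y$ and, independently, a uniformly random block $J$. Let $f\in\R^n$ vanish outside $J$. On $J$, its entries are $\sqrt s$ times independent draws from the conditional law of $\mathsf z$ given $\mathsf y$. Independently, let $g\in\R^n$ have i.i.d.\ entries distributed as $\mathsf z$. Put
\[
a=(I-P)g+Pf .
\]
The rows of $(A,b)$ are $m$ independent copies of $(a^\top,\mathsf y)/m$. They are rational and can be sampled in expected polynomial time.

We have $\langle a,x_0\rangle=\langle f,x_0\rangle$, and $J$ contains exactly one support point of $x_0$. So $(\langle a,x_0\rangle,\mathsf y)$ has the law of $(\mathsf z,\mathsf y)$. By \eqref{mart}, $\|b-Ax_0\|_0\le pm$ with probability tending to $1$. Also by \eqref{mart}, distinct entries of $f$ are uncorrelated. Hence
\begin{equation}\label{cov}
\E ff^\top=\E gg^\top=(\E\mathsf z^2)I\preceq4I .
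\end{equation}

\emph{Step 3: RIP$_1$.} Let $x$ be a $Ks$-sparse unit vector. Write $Px=\lambda x_0+v$ with $v\in V$ and $v\perp x_0$. By \eqref{spread}, $\|v\|^2=\langle v,x\rangle\le\varepsilon\|v\|$, so $\|v\|\le\varepsilon$. Now
\[
\langle a,x\rangle=\langle g,(I-P)x\rangle+\lambda\langle f,x_0\rangle+\langle f,v\rangle .
\]
The first two terms form a linear combination of independent copies of $\mathsf z$, with squared coefficients summing to $1-\|v\|^2$. Coupling each copy with a Gaussian puts this combination within $\varepsilon$ of an $\mathcal N(0,1-\|v\|^2)$ variable in $L_2$. By \eqref{cov}, the last term has $L_2$ norm at most $2\varepsilon$. Therefore
\[
\bigl|\E|\langle a,x\rangle|-\sqrt{2/\pi}\bigr|\le4\varepsilon .
\]

It remains to control the sampling error. Below, $C$ may depend on $p,K,\varepsilon$. Given $\mathsf y$ and $J$, the $j$-th coordinate $a(j)$ is a sum of independent bounded centered variables. It is subgaussian with parameter $C\sigma$, where $\sigma^2=1+s\|(Pe_j)_J\|^2$. As $\sigma^2\le2s$ and $\E\sigma^2\le2$, we get
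\[
\E|a(j)|^k\le C^kk!\,s^{(k-2)/2}\qquad(k\ge2).
\]
Let $\epsilon_i$ be independent random signs. Symmetrization, the contraction principle and Bernstein's inequality give
\[
\E\sup_x\bigl|\|Ax\|_1-\E|\langle a,x\rangle|\bigr|\le4\sqrt{Ks}\;\E\Bigl\|\sum_i\epsilon_ia_i\Bigr\|_\infty\le C\Bigl(\sqrt{\frac{s\log n}m}+\frac{s\log n}m\Bigr),
\]
where the supremum is over $Ks$-sparse unit vectors. For $m\ge C's\log n$, the supremum is at most $\varepsilon$ with probability at least $0.99$. In that case $\delta_{Ks}\le7\varepsilon$. Note that $\log n\le3\log(n/s)$, and that $Ks\le n$ for large $s$.

\medskip\emph{Step 4: balance.} Write $a=g+P(f-g)$. Step 3 with $x=e_j$ gives $\|Pe_j\|^2\le1/s+\varepsilon^2$. By \eqref{cov},
\[
\E\|P(f-g)\|_1/n\le3(\varepsilon+s^{-1/2}).
\]
Also $\E\bigl|\|g\|_1/n-\sqrt{2/\pi}\bigr|\le\varepsilon+2/\sqrt n$. So $\E\bigl|\|a\|_1/n-\sqrt{2/\pi}\bigr|\le5\varepsilon$ for large $s$. With probability at least $0.9$, the average of this deviation over the rows is at most $50\varepsilon$. In that case $\beta\le100\sqrt{\pi/2}\,\varepsilon$.

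Take $\varepsilon=\min\{\delta,1\}/130$. With probability at least $3/4$, the pair $(A,s)$ is admissible and $x_0$ is the unique solution. An algorithm for $\mathrm{Rec}(p,K,\delta)$ would therefore find $x_0$ with probability at least $\frac34\cdot\frac23=\frac12$. This contradicts Theorem \ref{planted}. \qed

\end{document}
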